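\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\tto{\rightrightarrows}
\def\bx{\bar x}
\def\by{\bar y}
\def\bz{\bar z}
\def\bw{\bar w}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\inw}{inw}

\begin{document}

\subjclass{49J53, 47H04, 47J07, 49J52, 54C60}

\title[Regular Submappings of Sums]{Regular Submappings of Sums: A Sharp Threshold for Set-Valued Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $F$ be locally metrically regular with a constant $\kappa$ and let $G$ have the Aubin property with a constant $\ell$. The sum $F+G$ need not be regular, however small $\ell$ is. In the standard example, regularity is restored by deleting a superfluous branch of the sum. We ask whether this can always be done. For mappings from $\R^n$ into $\R^m$ with $\kappa\ell<1$, the answer is positive exactly when $\min\{n,m\}=1$. In general, we attach to $G$ an inward rate $s\in[0,1]$ and prove that the sum has a regular submapping when $\kappa\ell<s/(1+s)$. If the target is an inner product space, then $\kappa\ell<s$ is enough. Both thresholds are sharp for every $s$. Semismooth$^*$ mappings, in particular closed semialgebraic ones, have $s=1$. So, in Euclidean spaces, such perturbations leave a regular submapping with the classical constant, without sum-stability or a bound on the diameter.
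\end{abstract}

\keywords{metric regularity, set-valued perturbation, Aubin property, truncation, semismooth$^*$ mapping}

\maketitle

\section{Introduction}\label{scIntro}

A mapping which is metrically regular (\emph{regular}, for short) with a constant $\kappa$ stays regular after the addition of a function having a Lipschitz constant $\ell<1/\kappa$. The local version of this theorem of Lyusternik, Graves, and Milyutin fails for set-valued perturbations, and we study how much of it survives. The terminology is collected at the end of this section.

Throughout, $(X,d)$ is a metric space and $(Y,\varrho)$ is a linear metric space whose metric is translation-invariant. Given $F$, $G:X\tto Y$, points $\bz\in F(\bx)$ and $\bw\in G(\bx)$, and positive constants $\kappa$ and $\ell$, we put $\by:=\bz+\bw$ and refer to the following hypotheses:
\begin{itemize}
\item[(H$_1$)] $\gph F$ is complete around $(\bx,\bz)$ and $F$ is regular around this point with the constant $\kappa$;
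\item[(H$_2$)] $\gph G$ is complete around $(\bx,\bw)$ and $G$ has the Aubin property around this point with the constant $\ell$.
\end{itemize}
Suppose that $\kappa\ell<1$. Four kinds of statements about $F+G$ are known.

\smallskip
\paragraph*{\bf (A) Global assumptions.} Let $X$ and $Y$ be complete and let both graphs be closed. If $F$ is regular on $X\times Y$ with the constant $\kappa$ and $G$ is Hausdorff-Lipschitz on $X$ with the constant $\ell$, then $F+G$ is regular on $X\times Y$ with any constant greater than $\kappa/(1-\kappa\ell)$; see \cite[Theorem 5I.2]{DR} and \cite[Corollary 3.2]{CR}.

\smallskip
\paragraph*{\bf (B) A bound on the diameter.} This approach is due to S.~Adly, R.~Cibulka, and H.V.~Ngai \cite[Theorem 3.2]{ACN}. We use the version proved by R.~Cibulka and T.~Roubal \cite[Corollary 3.4]{CR}.

\begin{theorem}\label{thmDiam}
Let $\alpha$, $\beta>0$ and $\kappa\ell<1$. Suppose that the sets $\gph F\cap(B_X[\bx,\alpha]\times B_Y[\bz,\beta])$ and $\gph G\cap(B_X[\bx,\alpha]\times B_Y[\bw,\beta])$ are complete, that $F$ is regular on $B_X(\bx,\alpha)\times B_Y(\bz,\beta)$ with the constant $\kappa$, that $G$ is Hausdorff-Lipschitz on $B_X(\bx,\alpha)$ with the constant $\ell$, and that $\diam G(\bx)<\beta$. Then $F+G$ is regular around $(\bx,\by)$ with any constant greater than $\kappa/(1-\kappa\ell)$.
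\end{theorem}

\paragraph*{\bf (C) Sum-stability.} One requires that, for $x$ near $\bx$, each point of $(F+G)(x)$ near $\by$ can be decomposed into points of $F(x)$ and $G(x)$ near $\bz$ and $\bw$. This condition was introduced by M.~Durea and R.~Strugariu \cite{DS}, and it yields regularity of the sum \cite{NTT}; see also \cite[Corollary 3.7]{CR} and \cite{C23}.

\smallskip
\paragraph*{\bf (D) A weaker conclusion.} With no additional assumption, the sum is \emph{semiregular}: the estimate defining regularity holds at the single point $(\bx,\by)$ of the graph; see \cite[Section 4]{CFK}.

\medskip

The failure of regularity is illustrated in \cite[Example 3.14]{CR} by $F(x):=\{x,-1\}$ and $G(x):=\{0,1\}$, $x\in\R$. The sum $\{x,x+1,-1,0\}$ is not regular around $(0,0)$, but only the constant branch $0$ is responsible for this. Once that branch is deleted, regularity returns. This suggests the following question.

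\smallskip
\begin{quote}
\emph{Under} (H$_1$) \emph{and} (H$_2$)\emph{, is there a mapping $H$, regular around $(\bx,\by)$, such that $(\bx,\by)\in\gph H\subset\gph(F+G)$?}
\end{quote}
\smallskip

\noindent We call such an $H$ a \emph{regular submapping of $F+G$ at} $(\bx,\by)$. Its existence implies the conclusion of {\bf (D)}, and it gives a uniform estimate at all nearby points of $\gph H$. To our knowledge, the question has not been considered before.

The answer involves a number $s=\inw G(\bx,\bw)\in[0,1]$, the \emph{inward rate}, which measures how directly one can approach $\bw$ without leaving a value of $G$. Put
\begin{equation}\label{eqTheta}
\Theta_Y(s):=\begin{cases} s & \text{if $Y$ is an inner product space},\\ s/(1+s) & \text{otherwise}.\end{cases}
\end{equation}
We prove the following.
\begin{itemize}
\item[(i)] A regular submapping exists whenever $\kappa\ell<\Theta_Y(s)$ (Theorem~\ref{thmSum}). Neither formula in \eqref{eqTheta} can be increased at any $s$ (Section~\ref{scSharp}).
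\item[(ii)] In Euclidean spaces, $s=1$ for every semismooth$^*$ mapping $G$, so that $\kappa\ell<1$ suffices (Corollary~\ref{corOne}). Such a $G$ even contains a Hausdorff-Lipschitz mapping which is single-valued at $\bx$ and has almost the same constant (Theorem~\ref{thmCone}).
\item[(iii)] If $X=\R^n$, $Y=\R^m$, and $\min\{n,m\}=1$, then $\kappa\ell<1$ suffices for every $G$ (Proposition~\ref{propDimOne}). In all other dimensions the answer can be negative even if $F$ is globally regular and the Lipschitz modulus of $G$ is zero (Theorem~\ref{thmPlane}).
\end{itemize}

The positive results rest on truncating $G$. For \emph{convex-valued} mappings, truncation by a ball is known to turn the Aubin property into Lipschitz continuity; see \cite{BLV} and \cite[Section 3E]{DR}. Truncation by a cone was used by A.L.~Dontchev \cite[Lemma 2.1]{D02}, again for convex values, to obtain lower semi-continuity. He also showed that without convexity the obvious truncations may all fail to be lower semi-continuous, although the mapping in his example has a linear selection. Our counterexamples have to exclude \emph{every} submapping of the sum. They build on the multi-valued argument of a complex number, a classical obstruction to continuous selections.

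\medskip

Section~\ref{scTrunc} contains the truncation criteria, and Section~\ref{scPS} applies them to sums. The counterexamples are in Section~\ref{scSharp}. The last section lists several consequences and open points.

\medskip

\paragraph{\bf Notation and terminology.} Open and closed balls are denoted by $B_X(x,r)$ and $B_X[x,r]$. We put $a^+:=\max\{a,0\}$, $\inf\emptyset:=\infty$, and $\sup\emptyset:=0$. A set is \emph{complete (closed) around} one of its points if its intersection with some closed ball centered there is complete (closed). The space $\R^n$ carries the Euclidean norm unless we say otherwise.

A mapping $F:X\tto Y$ is \emph{regular on} $W\subset X\times Y$ with the constant $\kappa$ if
$$
\dist\big(x,F^{-1}(y)\big)\le\kappa\dist\big(y,F(x)\big)\quad\text{for each}\quad(x,y)\in W.
$$
A mapping $G:X\tto Y$ has the \emph{Aubin property on} $U\times V$ with the constant $\ell$ if for all $x$, $u\in U$ and $w\in G(x)\cap V$ there is a $w'\in G(u)$ with $\varrho(w,w')\le\ell\,d(x,u)$. When $V=Y$, we call $G$ \emph{Hausdorff-Lipschitz on} $U$. A property holds \emph{around} a point of the graph if it holds on a neighborhood of that point. The infimum of the Aubin constants around $(\bx,\bw)$ is denoted by $\lip G(\bx,\bw)$. Recall that the infimum of the constants of regularity of $F$ around $(\bx,\bz)$ equals $\lip F^{-1}(\bz,\bx)$.

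\section{General Truncation Criteria}\label{scTrunc}

\subsection{Truncation by a ball}
The following condition has the form of the Ioffe-type criteria advocated in \cite{CR}: each point slightly outside a ball can be replaced by a better one.

\begin{definition}\label{defInw}
Consider $G:X\tto Y$, a point $(\bx,\bw)\in\gph G$, a $c\in(0,1)$, and an $r>0$. Put $K:=B_Y[\bw,r]$. We say that $G$ is \emph{$c$-inward at the radius $r$} if there is a $\delta>0$ such that for each $x\in B_X(\bx,\delta)$ and each $w\in G(x)$ with $0<\dist(w,K)<\delta$ there is a $\hat w\in G(x)$ satisfying
\begin{equation}\label{eqBetter}
\dist(\hat w,K)<\dist(w,K)-c\,\varrho(\hat w,w).
\end{equation}
The \emph{inward rate} $\inw G(\bx,\bw)$ is the supremum of those $c\in(0,1)$ for which $G$ is $c$-inward at arbitrarily small radii.
\end{definition}

The condition persists when $c$ or $\delta$ is decreased. Unlike the assumptions in {\bf (B)} and {\bf (C)}, it does not involve $F$. We write
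$$
G_r(x):=G(x)\cap B_Y[\bw,r],\qquad x\in X.
$$

\begin{proposition}\label{propBall}
Let $0<r<\beta$ and $c\in(0,1)$. Suppose that $G$ has the Aubin property on $B_X(\bx,\beta)\times B_Y(\bw,\beta)$ with the constant $\ell$ and that $G(x)\cap B_Y[\bw,\beta]$ is complete for each $x\in B_X(\bx,\beta)$. If $G$ is $c$-inward at the radius $r$, then $G_r$ is Hausdorff-Lipschitz on a neighborhood of $\bx$ with the constant $\ell/\Theta_Y(c)$.
\end{proposition}

\begin{proof}
Take $K$ and $\delta$ from Definition~\ref{defInw}, with $r+\delta<\beta$. Let $\alpha:=\min\{\delta,\delta/(2\ell)\}$. Fix $x$, $u\in B_X(\bx,\alpha)$ and $w\in G_r(x)$. There is a $w'\in G(u)$ such that
$$
e:=\dist(w',K)\le\varrho(w,w')\le\ell\,d(x,u)<\delta.
$$
The point $w'$ lies in the complete set $M:=G(u)\cap B_Y[\bw,\beta]$. Ekeland's variational principle (see \cite[Theorem 1.1]{CR}), applied on $M$ to $\varphi:=\dist(\cdot,K)/c$, gives a $w''\in M$ such that $\varphi(w'')+\varrho(w'',w')\le e/c$ and
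\begin{equation}\label{eqEVP}
\varphi(w'')\le\varphi(\hat w)+\varrho(\hat w,w'')\quad\text{for each}\quad\hat w\in M.
\end{equation}
Suppose that $w''\notin K$. Then $0<\dist(w'',K)\le e<\delta$, so some $\hat w\in G(u)$ satisfies \eqref{eqBetter} with $w''$ in place of $w$. As $\dist(\hat w,K)<\delta$, we have $\hat w\in M$, contrary to \eqref{eqEVP}. Hence $w''\in G_r(u)$ and
$$
\varrho(w,w'')\le\varrho(w,w')+e/c\le(1+1/c)\,\ell\,d(x,u).
$$

Now let $Y$ be an inner product space, and let $p$ be the point of the ball $K$ nearest to $w'$. Then $\|v-p\|^2+e^2\le\|v-w'\|^2$ for each $v\in K$. Using this for $v:=w$ and $v:=w''$, and then the Cauchy--Schwarz inequality in $\R^2$, we get
\begin{align*}
\|w-w''\|&\le\|w-p\|+\|w''-p\|\\
&\le\sqrt{\|w-w'\|^2-e^2}+e\sqrt{c^{-2}-1}\le\frac{\|w-w'\|}{c}\le\frac{\ell}{c}\,d(x,u).\qedhere
\end{align*}
\end{proof}

\subsection{Semismooth$^*$ mappings}
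Let $N_A(a)$ denote the limiting normal cone to a subset $A$ of a Euclidean space which is closed around $a\in A$. We need three standard facts about such sets \cite[Theorems 9.40, 6.42, and 8.15]{RW}:
\begin{itemize}
\item[(N$_1$)] $\lip G(x,w)$ is the infimum of all $L>0$ such that $\|x^*\|\le L\|w^*\|$ for each $(x^*,w^*)\in N_{\gph G}(x,w)$;
\item[(N$_2$)] if $N_A(a)\cap(-N_B(a))=\{0\}$, then $N_{A\cap B}(a)\subset N_A(a)+N_B(a)$;
\item[(N$_3$)] if a finite convex function $\psi$ has a local minimum over $A$ at $a$, then $-\partial\psi(a)$ meets $N_A(a)$.
\end{itemize}
Following H.~Gfrerer and J.V.~Outrata \cite[Corollary 3.3]{GO1}, we call a mapping $G:\R^n\tto\R^m$ \emph{semismooth$^*$} at $(\bx,\bw)$ if, for each $\varepsilon>0$,
\begin{equation}\label{eqSS}
|\langle x^*,x-\bx\rangle+\langle w^*,w-\bw\rangle|\le\varepsilon\,\|(x^*,w^*)\|\,\|(x-\bx,w-\bw)\|
\end{equation}
whenever $(x,w)\in\gph G$ is close enough to $(\bx,\bw)$ and $(x^*,w^*)\in N_{\gph G}(x,w)$. This holds at each point of the graph if the graph is a finite union of closed convex sets, or is closed and subanalytic (for instance, semialgebraic) \cite[Proposition 2.10]{GO2}.

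\begin{proposition}\label{propOne}
Assume {\rm (H$_2$)} and one of the following conditions:
\begin{itemize}
\item[$(a)$] $Y$ is a normed space and $G$ has convex values;
\item[$(b)$] $X=\R^n$, $Y=\R^m$, and $G$ is semismooth$^*$ at $(\bx,\bw)$.
\end{itemize}
Then, for each $c\in(0,1)$, the mapping $G$ is $c$-inward at all sufficiently small radii. In particular, $\inw G(\bx,\bw)=1$.
\end{proposition}

\begin{proof}
We may assume that $\bw=0$. Then $\dist(w,K)=(\|w\|-r)^+$.

$(a)$ Given $r>0$, take $\delta>0$ so small that $r-\ell\delta>c(r+\ell\delta)$ and that $G(x)$ contains a point $w_x$ with $\|w_x\|\le\ell\delta$ for each $x\in B_X(\bx,\delta)$. For such an $x$, let $w\in G(x)$ and $\|w\|>r$. If $\tau>0$ is small, then $\hat w:=(1-\tau)w+\tau w_x$ lies in $G(x)\setminus K$ and
$$
\|w\|-\|\hat w\|\ge\tau(\|w\|-\ell\delta)>c\tau(\|w\|+\ell\delta)\ge c\|\hat w-w\|.
$$

$(b)$ Let also $\bx=0$. Pick $\varepsilon\in(0,1)$ with $2\ell\varepsilon+2\varepsilon(2\ell+2)<1-c$. Let $r>0$ be so small that \eqref{eqSS} and the properties in (H$_2$) hold on $B_X(0,2r)\times B_Y(0,2r)$. Put $\delta:=\varepsilon r$.

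Suppose that $(x,w)\in\gph G$, that $\|x\|<\delta$ and $r<\|w\|<r+\delta$, and that no $\hat w\in G(x)$ satisfies \eqref{eqBetter}. Then $w$ is a local minimizer over $G(x)$ of the function $\psi(v):=\|v\|+c\|v-w\|$, which is Lipschitz continuous with the constant $2$. By the Aubin property, $(x,w)$ is a local minimizer of $(u,v)\mapsto\psi(v)+2\ell\|u-x\|$ over $\gph G$. So (N$_3$) gives $(x^*,w^*)\in N_{\gph G}(x,w)$ with $\|x^*\|\le2\ell$ and $\big\|w^*+w/\|w\|\big\|\le c$. Since $\|x\|\le\varepsilon\|w\|$, inequality \eqref{eqSS} implies that
$$
(1-c-2\ell\varepsilon)\|w\|\le-\langle x^*,x\rangle-\langle w^*,w\rangle\le2\varepsilon(2\ell+2)\|w\|.
$$
This contradicts the choice of $\varepsilon$.
\end{proof}

In the case $(b)$, the ball can be replaced by a cone with an arbitrarily small loss in the constant.

\begin{theorem}\label{thmCone}
Let $G:\R^n\tto\R^m$ satisfy {\rm (H$_2$)} and be semismooth$^*$ at $(\bx,\bw)$. Consider constants $L>C>\ell$. Then the mapping
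$$
G^C(x):=\big\{w\in G(x):\ \|w-\bw\|\le C\|x-\bx\|\big\},\qquad x\in\R^n,
$$
is Hausdorff-Lipschitz on a neighborhood of $\bx$ with the constant $L$, and $G^C(\bx)=\{\bw\}$.
\end{theorem}

\begin{proof}
Let $(\bx,\bw)=(0,0)$ and $\gamma:=(\ell+C)/(2C)<1$. Pick $\varepsilon\in(0,(C-\ell)/2)$ such that
$$
L_0:=\sqrt{C^2+C\varepsilon/(1-\gamma)}<L.
$$
Take $\alpha>0$ so small that, on a neighborhood of $B_X[0,\alpha]\times B_Y[0,C\alpha]$, the properties in (H$_2$) hold and \eqref{eqSS} holds with $\varepsilon/(1+C^2)$ in place of $\varepsilon$.

We claim that $\lip G^C(x,w)\le L_0$ for each $(x,w)\in\gph G^C$ with $0<\|x\|<\alpha$. This is clear if $\|w\|<C\|x\|$. Suppose that $\|w\|=C\|x\|$, and put $u:=x/\|x\|$ and $v:=w/\|w\|$. The normals at $(x,w)$ to the cone $\{(x',w'):\|w'\|\le C\|x'\|\}$ are the vectors $\lambda(-Cu,v)$ with $\lambda\ge0$. Fix such a $\lambda$ and a pair $(x^*,w^*)\in N_{\gph G}(x,w)$. By (N$_1$) and \eqref{eqSS},
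\begin{equation}\label{eqNormals}
\|x^*\|\le\ell\|w^*\|\quad\text{and}\quad|\langle x^*,u\rangle+C\langle w^*,v\rangle|\le\varepsilon\|w^*\|.
\end{equation}
Hence $|\langle w^*,v\rangle|\le\gamma\|w^*\|$, and so
\begin{equation}\label{eqAngle}
\|w^*+\lambda v\|^2\ge\|w^*\|^2+\lambda^2-2\gamma\lambda\|w^*\|\ge2(1-\gamma)\lambda\|w^*\|.
\end{equation}
In particular, $w^*+\lambda v=0$ forces $\lambda=0$, so (N$_2$) applies to the intersection of $\gph G$ with the cone. Furthermore, \eqref{eqNormals} and \eqref{eqAngle} give
\begin{align*}
\|x^*-\lambda Cu\|^2&=\|x^*\|^2-2\lambda C\langle x^*,u\rangle+\lambda^2C^2\\
&\le C^2\|w^*\|^2+2\lambda C^2\langle w^*,v\rangle+\lambda^2C^2+2\lambda C\varepsilon\|w^*\|\\
&=C^2\|w^*+\lambda v\|^2+2\lambda C\varepsilon\|w^*\|\le L_0^2\|w^*+\lambda v\|^2.
\end{align*}
The claim follows from (N$_1$).

Now fix $x$, $x'\in B_X(0,\alpha)$ and $w\in G^C(x)$. The set $G^C(x')$ is non-empty by the Aubin property. If the segment $[x,x']$ contains the origin, then each $w'\in G^C(x')$ satisfies $\|w-w'\|\le C(\|x\|+\|x'\|)=C\|x-x'\|$. Otherwise, consider the set of those $\tau\in[0,1]$ for which $G^C(x+\tau(x'-x))$ contains a point at a distance at most $L\tau\|x'-x\|$ from $w$. This set contains $0$, and it is closed by compactness. As $L_0<L$, the claim shows that its maximum cannot be less than $1$.
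\end{proof}

One cannot go further and ask for a selection. The semialgebraic mapping $\C\ni x\mapsto\{w\in\C:\ w^2=|x|x\}$ is Hausdorff-Lipschitz but has no continuous selection on any neighborhood of the origin.

\section{Perturbation Stability}\label{scPS}

We begin with the statement in metric spaces and then derive its consequences.

\begin{theorem}\label{thmSum}
Assume {\rm (H$_1$)} and {\rm (H$_2$)}, and put $s:=\inw G(\bx,\bw)$. If $\kappa\ell<\Theta_Y(s)$, then for each
$$
\hat\kappa>\frac{\kappa}{1-\kappa\ell/\Theta_Y(s)}
$$
there are arbitrarily small $r>0$ such that the submapping $F+G_r$ of $F+G$ is regular around $(\bx,\by)$ with the constant $\hat\kappa$.
\end{theorem}

\begin{proof}
Pick $c\in(0,s)$ such that $\ell':=\ell/\Theta_Y(c)$ satisfies $\kappa\ell'<1$ and $\kappa/(1-\kappa\ell')<\hat\kappa$. Find $\beta>0$ such that the properties in (H$_1$) and (H$_2$) hold on $B_X[\bx,\beta]\times B_Y[\bz,\beta]$ and $B_X[\bx,\beta]\times B_Y[\bw,\beta]$, respectively. Let $r\in(0,\beta/2)$ be any radius at which $G$ is $c$-inward. By Proposition~\ref{propBall}, there is an $\alpha\in(0,\beta)$ such that $G_r$ is Hausdorff-Lipschitz on $B_X(\bx,\alpha)$ with the constant $\ell'$. The part of $\gph G_r$ over $B_X[\bx,\alpha]$ is complete, and $\diam G_r(\bx)\le2r<\beta$. Apply Theorem~\ref{thmDiam} to $F$ and $G_r$.
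\end{proof}

The same proof, combined with Proposition~\ref{propOne}, gives the classical constant.

\begin{corollary}\label{corOne}
Assume {\rm (H$_1$)} and {\rm (H$_2$)} with $\kappa\ell<1$, and let $\hat\kappa>\kappa/(1-\kappa\ell)$. Suppose either that $Y$ is an inner product space and $G$ has convex values, or that $X=\R^n$, $Y=\R^m$, and $G$ is semismooth$^*$ at $(\bx,\bw)$. Then, for all sufficiently small $r>0$, the mapping $F+G_r$ is regular around $(\bx,\by)$ with the constant $\hat\kappa$.
\end{corollary}

If both summands are semismooth$^*$, we get an inverse mapping theorem.

\begin{corollary}\label{corInverse}
Let $F$, $G:\R^n\tto\R^m$ satisfy {\rm (H$_1$)} and {\rm (H$_2$)} with $\kappa\ell<1$, and let them be semismooth$^*$ at $(\bx,\bz)$ and $(\bx,\bw)$, respectively. Then for each $\hat\kappa>\kappa/(1-\kappa\ell)$ there is a submapping $H$ of $F+G$ such that $H^{-1}(\by)=\{\bx\}$ and $H^{-1}$ is Hausdorff-Lipschitz on a neighborhood of $\by$ with the constant $\hat\kappa$.
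\end{corollary}

\begin{proof}
Pick $\kappa_1>\kappa$ and $\ell_1>\ell$ with $\kappa_1\ell_1<1$ and $\kappa_2:=\kappa_1/(1-\kappa_1\ell_1)<\hat\kappa$. Apply Theorem~\ref{thmCone} to $F^{-1}$ and to $G$. We obtain submappings $\widetilde F$ and $\widetilde G$, with graphs closed around the reference points, such that $\widetilde F$ is regular around $(\bx,\bz)$ with the constant $\kappa_1$, the mapping $\widetilde G$ is Hausdorff-Lipschitz near $\bx$ with the constant $\ell_1$, and
$$
\|x-\bx\|\le\kappa_1\|z-\bz\|\ \text{ on }\gph\widetilde F,\qquad\|w-\bw\|\le\ell_1\|x-\bx\|\ \text{ on }\gph\widetilde G.
$$
Let $H:=\widetilde F+\widetilde G$. By Theorem~\ref{thmDiam}, $H^{-1}$ has the Aubin property around $(\by,\bx)$ with the constant $\hat\kappa$. Each $(x,y)\in\gph H$ satisfies $\|x-\bx\|\le\kappa_1(\|y-\by\|+\ell_1\|x-\bx\|)$, that is, $\|x-\bx\|\le\kappa_2\|y-\by\|$. Thus $H^{-1}(\by)=\{\bx\}$ and, for $y$ near $\by$, the whole set $H^{-1}(y)$ lies in the neighborhood of $\bx$ from the Aubin property.
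\end{proof}

On the line, the inward rate plays no role.

\begin{proposition}\label{propDimOne}
Let $F$, $G:\R^n\tto\R^m$ satisfy {\rm (H$_1$)} and {\rm (H$_2$)} with $\kappa\ell<1$. If $\min\{n,m\}=1$, then $F+G$ has a regular submapping at $(\bx,\by)$.
\end{proposition}

\begin{proof}
We use a well-known fact. If $S:\R\tto\R^p$ has a closed graph and the Aubin property with a constant $L$ around a point, then $S$ has a local selection through this point with the Lipschitz constant $L$. Indeed, on a fixed small interval the Aubin property provides polygonal functions through the point, with the Lipschitz constant $L$, with vertices in $\gph S$, and with mesh tending to zero. The Arzel\`a--Ascoli theorem then yields the selection.

If $n=1$, apply Theorem~\ref{thmDiam} to $F$ and such a selection of $G$.

Let $m=1$ and $\kappa'\in(\kappa,1/\ell)$. Take a local selection $\sigma$ of $F^{-1}$ through $(\bz,\bx)$ with the constant $\kappa'$. Then take a local selection $g$ of $G\circ\sigma$ through $(\bz,\bw)$ with the constant $\kappa'\ell<1$. The function $z\mapsto z+g(z)$ has a Lipschitz continuous inverse $\psi$ on a neighborhood $V$ of $\by$. The set $\{(\sigma(\psi(y)),y):y\in V\}$ is the graph of a regular submapping of $F+G$ at $(\bx,\by)$.
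\end{proof}

\section{Sharpness}\label{scSharp}

In both constructions below, the points of $G(x)$ have a height $t\in[-1,1]$. When the right-hand side runs around a suitable small circle, every solution that follows it is forced to increase its height. A regular submapping would allow this to go on forever.

All reference points in this section are the origins. If $H$ is regular around $(0,0)$, then there are $\delta$, $L>0$ with the following property:
\begin{itemize}
\item[(L)] for each $(x,y)\in\gph H$ and each $y'$, where $\|x\|$, $\|y\|$, $\|y'\|<\delta$, there is an $x'\in H^{-1}(y')$ with $\|x'-x\|\le L\|y'-y\|$.
\end{itemize}

\subsection{Building blocks}
Given a positive integer $N$, put $\omega:=1/(2\sqrt N)$ and $\mu(\xi):=\pi\min\{1,(1-|\xi|)^+/\omega\}$ for $\xi\in\C$. Define $\Sigma_N:\C\tto\R$ by $\Sigma_N(0):=\R$ and
$$
\Sigma_N(\xi):=N\arg\xi+2\pi\Z+[-\mu(\xi),\mu(\xi)]\quad\text{for}\quad\xi\ne0.
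$$
This mapping has a closed graph and non-empty $2\pi$-periodic values. Moreover,
\begin{equation}\label{eqSigma}
\Sigma_N(\xi)=\R\ \text{ if }|\xi|\le1-\omega,\qquad\Sigma_N(e^{i\theta})=N\theta+2\pi\Z\ \text{ for }\theta\in\R.
\end{equation}

\begin{lemma}\label{lemSigma}
The mapping $\Sigma_N$ is Hausdorff-Lipschitz on $\C$ with the constant $N+8\sqrt N$.
\end{lemma}

\begin{proof}
Each segment splits into at most three segments lying either in the disc $\{|\xi|\le1-\omega\}$ or in the set $\{|\xi|\ge1-\omega\}$. On the disc, $\Sigma_N$ is constant. Along a segment of the second kind, a continuous branch of $N\arg\xi$ has the Lipschitz constant $N/(1-\omega)\le N+\sqrt N$, and $\mu$ has the Lipschitz constant $2\pi\sqrt N$.
\end{proof}

For integers $k\ge4$, put $r_k:=4^{-k}$, $h_k:=r_k^2$, and
\begin{align*}
A_k&:=\big\{\zeta\in\C:\ \big||\zeta|-r_k\big|<r_k/2\big\},\\
D_k&:=\big\{\zeta\in\C:\ \big||\zeta|-r_k\big|\le r_k/4\big\},\\
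\chi_k(\zeta)&:=\min\Big\{1,\big(2-4\big||\zeta|-r_k\big|/r_k\big)^+\Big\}.
\end{align*}
The function $\chi_k$ equals $1$ on $D_k$, vanishes outside $A_k$, and has the Lipschitz constant $4/r_k$. The annuli $A_k$ have pairwise disjoint closures, and $B_\C(0,2r_k)$ meets $A_j$ only for $j\ge k$.

We shall glue together mappings, the $k$-th of which takes a common constant value outside $A_k$. A segment joining two different annuli contains a point lying in no annulus. Therefore a Lipschitz estimate for the glued mapping follows from the estimates for the pieces in at most two steps.

\subsection{A counterexample in the plane}

\begin{theorem}\label{thmPlane}
For all $n$, $m\ge2$ there are mappings $F$, $G:\R^n\tto\R^m$, with closed graphs containing $(0,0)$, such that $F$ is regular on $\R^n\times\R^m$ with the constant $2$ and $\lip G(0,0)=0$, but $F+G$ has no regular submapping at $(0,0)$.
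\end{theorem}

\begin{proof}
First, let $n=m=2$ and identify $\R^2$ with $\C$. The function $f_k(x):=\chi_k(x)\,x/|x|$, with $f_k(0):=0$, has the Lipschitz constant $6/r_k$. Put
$$
T(x):=h_k\Sigma_1(f_k(x))\quad\text{and}\quad g(x):=h_kf_k(x)\quad\text{for}\quad x\in A_k.
$$
If $x$ lies in no annulus, put $T(x):=\R$ and $g(x):=0$. Define
$$
F(x):=x-iT(x),\qquad G(x):=\big\{t\,(i+g(x)):\ t\in T(x),\ |t|\le1\big\}.
$$
Since $T(0)=\R$, the graph of $T$ is closed, and hence so are the graphs of $F$ and $G$.

By Lemma~\ref{lemSigma} and gluing, $T$ and $g$ have the Lipschitz constants $54r_k$ and $6r_k$ on $B_\C(0,2r_k)$. On the whole plane, $T$ has the constant $54r_4<1/4$. By {\bf (A)}, applied to the identity and $-iT$, the mapping $F$ is regular on $\C\times\C$ with the constant $2$.

Let $x$, $x'\in B_\C(0,2r_k)$ and let $w=t(i+g(x))\in G(x)$ satisfy $|w|<1/4$. As $|g|\le1/2$, we have $|t|<1/2$. There is a $t'\in T(x')$ with $|t'-t|\le54r_k|x-x'|<1/2$. Then $w':=t'(i+g(x'))\in G(x')$ and $|w-w'|\le111r_k|x-x'|$. So $\lip G(0,0)=0$.

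Suppose that $H$ is a regular submapping of $F+G$ at $(0,0)$, and take $\delta$ and $L$ from (L). Fix $k$ with $5r_k<\delta$, and write $h:=h_k$. Each $(x,y)\in\gph H$ satisfies
\begin{equation}\label{eqSumPlane}
y=x+t\,g(x)+i(t-\tau)\quad\text{for some}\quad t,\tau\in T(x)\text{ with }|t|\le1.
\end{equation}
If $x\in D_k$, then $T(x)=h(\arg x+2\pi\Z)$ by \eqref{eqSigma}. In this case
\begin{equation}\label{eqLabel}
x=|x|e^{it/h},\qquad y=(|x|+ht)e^{it/h}+b,\qquad|t|\le1,\quad b\in2\pi ih\Z.
\end{equation}

\emph{Step 1: reaching the annulus.} Starting from $(0,0)$, move $y$ along the real axis towards $2r_k$ in equal steps of length at most $h/L$. As long as $|x|<r_k$, use (L) to follow with $x$. If $|x|<r_k$, then $|g(x)|\le h$, so \eqref{eqSumPlane} gives $|\operatorname{Re}y|<r_k+h<2r_k$. The process therefore stops at a point $(x_*,y_*)\in\gph H$ with $r_k\le|x_*|\le r_k+h$ and $|y_*|\le2r_k$.

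\emph{Step 2: running around a circle.} Let $t_*$ and $b$ correspond to $(x_*,y_*)$ in \eqref{eqLabel}. Put $a:=|x_*|+ht_*$ and
$$
x(t):=(a-ht)e^{it/h},\qquad y(t):=ae^{it/h}+b,\qquad t\in\R.
$$
Then $(x(t_*),y(t_*))=(x_*,y_*)$ and $|y(t)|\le|y_*|+2a\le5r_k$ for all $t$. Also $|a-ht-r_k|\le3h$ when $|t|\le1$. Fix $\varepsilon\in(0,h)$ with $(L+1)a\varepsilon/h\le h^2$. We show that if $|t|\le1$ and $(x(t),y(t))\in\gph H$, then the same is true for $t+\varepsilon$. Starting from $t_*$, this leads to a contradiction after finitely many steps.

For such a $t$, property (L) gives an $x'\in H^{-1}(y(t+\varepsilon))$ with
\begin{equation}\label{eqStep}
|x'-x(t)|+|y(t+\varepsilon)-y(t)|\le h^2.
\end{equation}
Since $4h\le r_k/4$, we have $x'\in D_k$. Let $t'$ and $b'$ correspond to $(x',y(t+\varepsilon))$ in \eqref{eqLabel}. Then
$$
y(t+\varepsilon)-x'=ht'e^{it'/h}+b'\quad\text{and}\quad y(t)-x(t)=hte^{it/h}+b.
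$$
Hence $|b'-b|\le h^2+2h<2\pi h$, which means that $b'=b$. Consequently,
$$
(|x'|+ht')e^{it'/h}=ae^{i(t+\varepsilon)/h}.
$$
Comparing the moduli, we get $|x'|+ht'=a=|x(t)|+ht$, so $|t'-t|\le h$ by \eqref{eqStep}. Comparing the arguments, we get $t'-t-\varepsilon\in2\pi h\Z$. Thus $t'=t+\varepsilon$. It follows that $|t+\varepsilon|\le1$ and $x'=x(t+\varepsilon)$, as required.

\emph{Step 3: higher dimensions.} For $(x,u)\in\C\times\R^{n-2}$, put $\widetilde G(x,u):=G(x)\times\{0\}\subset\C\times\R^{m-2}$. Let $\widetilde F(x,0):=F(x)\times\R^{m-2}$, and let $\widetilde F(x,u):=\emptyset$ for $u\ne0$. These mappings have closed graphs and the same constants as $F$ and $G$. If $\widetilde H$ were a regular submapping of $\widetilde F+\widetilde G$ at the origin, then $x\mapsto\{y:(y,0)\in\widetilde H(x,0)\}$ would be one of $F+G$.
\end{proof}

By Theorem~\ref{thmSum}, this $G$ has inward rate $0$. So the threshold at $s=0$ cannot be replaced by any positive number.

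\subsection{Optimality of the thresholds}
For $s=1$ and a Euclidean target, sharpness is shown by $F(x):=x$ and $G(x):=-x$. A single construction covers all the remaining cases, and the graph of $F$ in it is a linear subspace.

\begin{theorem}\label{thmSharp}
Let $X:=\R^5$ with the Euclidean norm $|\cdot|$, and let $Y:=X\times\R$. Consider one of the following two cases:
\begin{itemize}
\item[$(a)$] $s\in(0,1)$ and $\|(z,t)\|:=\sqrt{|z|^2+t^2}$ on $Y$;
\item[$(b)$] $s\in(0,1]$ and $\|(z,t)\|:=\max\{|z|,|t|\}$ on $Y$.
\end{itemize}
The mapping $F(x):=\{x\}\times\R$ is regular on $X\times Y$ with the constant $1$. There is a mapping $G:X\tto Y$, with a closed graph containing $(0,0)$, such that
$$
\inw G(0,0)=s\quad\text{and}\quad\lip G(0,0)=\Theta_Y(s),
$$
but $F+G$ has no regular submapping at $(0,0)$.
\end{theorem}

\begin{proof}
The statement on $F$ holds because $\dist(x,F^{-1}(z,t))=|x-z|=\dist((z,t),F(x))$.

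Write $\|(z,t)\|=\nu(|z|,|t|)$, where $\nu$ is the Euclidean or the maximum norm on $\R^2$. Put
$$
(q,a,b):=\begin{cases}\big(s/\sqrt{1-s^2},\ s^2,\ s\sqrt{1-s^2}\big)&\text{in the case }(a),\\[2pt] \big(s,\ s/(1+s),\ s/(1+s)\big)&\text{in the case }(b).\end{cases}
$$
In both cases $b\le1$ and
\begin{equation}\label{eqParam}
a+b/q=1,\qquad\nu(a,b)=\Theta_Y(s),\qquad q/\nu(1,q)=s.
\end{equation}

We write $x=(\xi,\zeta,p)\in\C\times\C\times\R=X$. For $k\ge4$, let $P_k(x)$ be the set of all $(\varphi,t)\in\R\times[-1,1]$ such that
\begin{equation}\label{eqHelix}
k\Big(\varphi+\frac{t}{qh_k}\Big)\in\Sigma_k(\xi/h_k)+\Sigma_1(\zeta/r_k).
\end{equation}
With $R:=h_k\chi_k(\zeta)$, put
$$
\Gamma_k(x):=\big\{(-Re^{i\varphi},\,0,\,-Rt,\,t):\ (\varphi,t)\in P_k(x)\big\}\subset Y.
$$
This is a union of helices on a thin cylinder. Each $t\in[-1,1]$ satisfies \eqref{eqHelix} with some $\varphi$. So, if $\zeta\notin A_k$, then $\Gamma_k(x)$ is the segment $I:=\{0\}\times[-1,1]$. Define $G(x):=\Gamma_k(x)$ if $\zeta\in A_k$, and $G(x):=I$ if $\zeta$ lies in no annulus.

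By periodicity, both $\varphi$ and the first summand on the right of \eqref{eqHelix} can be taken in $[0,2\pi]$. Hence each $\Gamma_k$ has a closed graph. The points of $\Gamma_k(x)$ lie within the distance $2h_k$ from $I$, so $\gph G$ is closed too.

For a fixed $R\in[0,h_k]$, changing $(\varphi,t)$ by $(\Delta\varphi,\Delta t)$ moves the point $(-Re^{i\varphi},0,-Rt,t)$ by at most
\begin{equation}\label{eqMove}
\nu\big(h_k|\Delta\varphi|+h_k|\Delta t|,|\Delta t|\big)\le(1+h_k)\,\nu\big(h_k|\Delta\varphi|,|\Delta t|\big).
\end{equation}

\emph{Step 1: $\lip G(0,0)\le\Theta_Y(s)$.} Let $x$, $x'\in X$, let $w\in\Gamma_k(x)$ correspond to $(\varphi,t)\in P_k(x)$, and let $\tau$ be the left-hand side of \eqref{eqHelix}. By Lemma~\ref{lemSigma}, the right-hand side of \eqref{eqHelix} at $x'$ contains a $\tau'$ such that $\lambda:=h_k(\tau'-\tau)/k$ satisfies
$$
|\lambda|\le\frac{h_k}{k}\Big(\frac{k+8\sqrt k}{h_k}+\frac{9}{r_k}\Big)|x-x'|\le\Big(1+\frac{9}{\sqrt k}\Big)|x-x'|.
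$$
Put $\varphi':=\varphi+a\lambda/h_k$ and $t':=t+b\lambda$. By \eqref{eqParam}, the pair $(\varphi',t')$ satisfies \eqref{eqHelix} at $x'$. Moreover, $|t'-t|\le6|x-x'|$, and $R$ changes by at most $4r_k|x-x'|$. If $|t'|\le1$, then \eqref{eqMove} shows that the corresponding point $w'\in\Gamma_k(x')$ satisfies $\|w-w'\|\le\ell_k|x-x'|$, where
$$
\ell_k:=(1+h_k)\big(1+9/\sqrt k\big)\Theta_Y(s)+6r_k.
$$
Suppose that $\|w\|<1/2$ and $x$, $x'\in B_X(0,2r_k)$. Then the height stays in $[-1,1]$ during the two steps needed for gluing, because $24r_k<1/2$. The numbers $\ell_k$ decrease, so $G$ has the Aubin property on $B_X(0,2r_k)\times B_Y(0,1/2)$ with the constant $\ell_k$. Finally, $\ell_k\to\Theta_Y(s)$.

\emph{Step 2: $\inw G(0,0)\ge s$.} Fix $c\in(0,s)$ and $r>0$. For all $x$ close enough to the origin, either $G(x)=I$, or $G(x)=\Gamma_k(x)$ with $k$ so large that
\begin{equation}\label{eqLarge}
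s(1-2h_k/r)>c(1+h_k).
\end{equation}
Let $w=(z,t)\in G(x)$ and $\|w\|>r$. In the first case, a small move along $I$ towards the origin gives \eqref{eqBetter}.

In the second case, $|z|\le2h_k<r$, so $t\ne0$. For a small $\lambda>0$, change $(\varphi,t)$ by $\operatorname{sign}(t)\,(\lambda/h_k,-q\lambda)$. This preserves \eqref{eqHelix} and yields a point $\hat w=(\hat z,(1-\sigma)t)\in G(x)$ with $\|\hat w\|>r$, where $\sigma:=q\lambda/|t|\in(0,1)$. Since $|z|=R\sqrt{1+t^2}$, we have $|\hat z|\le|z|$. The convexity of $\nu$ gives $\|\hat w\|\le(1-\sigma)\|w\|+\sigma|z|$. Using $|t|\le\|w\|$ and then \eqref{eqLarge}, \eqref{eqParam}, and \eqref{eqMove}, we obtain
\begin{align*}
\|w\|-\|\hat w\|&\ge\sigma(\|w\|-|z|)\ge q\lambda(1-2h_k/r)\\
&>c(1+h_k)\lambda\,\nu(1,q)\ge c\|\hat w-w\|.
\end{align*}
Thus $G$ is $c$-inward at every radius.

\emph{Step 3: there is no regular submapping.} Suppose that $H$ is one, and take $\delta$ and $L$ from (L). Fix $k$ with $2r_k<\delta$, and put $y(\theta):=(0,r_ke^{i\theta},0,0)$ for $\theta\in\R$.

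Let $x=(\xi,\zeta,p)\in(F+G)^{-1}(y(\theta))$. Then $\zeta=r_ke^{i\theta}$, so $R=h_k$. Hence $\xi=h_ke^{i\varphi}$ and $p=h_kt$ for some $(\varphi,t)\in P_k(x)$. By \eqref{eqSigma}, the right-hand side of \eqref{eqHelix} is $k\varphi+\theta+2\pi\Z$, and the term $k\varphi$ cancels. With $\eta:=qh_k^2/k$, we conclude that
\begin{equation}\label{eqHeight}
p\in\eta(\theta+2\pi\Z),\qquad|p|\le h_k,\qquad|x|\le2r_k<\delta.
\end{equation}
Pick $\varepsilon\in(0,\pi)$ with $Lr_k\varepsilon<\pi\eta$. Property (L), used at $(0,0)$, gives an $x_0\in H^{-1}(y(0))$. By \eqref{eqHeight}, it can be used repeatedly to get points $x_j\in H^{-1}(y(j\varepsilon))$ with $|x_{j+1}-x_j|<\pi\eta$ for all $j\ge0$. Their last coordinates satisfy $p_{j+1}-p_j\in\eta(\varepsilon+2\pi\Z)$, and therefore $p_{j+1}-p_j=\eta\varepsilon$. So $p_j\to\infty$, contrary to \eqref{eqHeight}.

Step~3 and Theorem~\ref{thmSum}, with $\kappa:=1$, imply that $\lip G(0,0)\ge\Theta_Y(\inw G(0,0))$. As $\Theta_Y$ is strictly increasing, the inequalities from Steps~1 and~2 are equalities.
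\end{proof}

\section{Concluding remarks}\label{scCR}

\paragraph*{\bf 1.} Both counterexamples remain valid if $L\|y'-y\|$ in (L) is replaced by any function of $\|y'-y\|$ that tends to zero with its argument. So these sums contain no H\"older regular submapping of any order either.

\smallskip
\paragraph*{\bf 2.} The two summands play different roles. By Corollary~\ref{corOne}, it is enough that $G$ is semismooth$^*$. By Theorem~\ref{thmSharp}$(a)$, it is not enough that $F$ is a linear relation, however small $\ell$ is.

\smallskip
\paragraph*{\bf 3.} Theorem~\ref{thmCone} applies to compositions as well. Let $G_1$ and $G_2$ be semismooth$^*$ mappings satisfying (H$_2$) at $(\bx,\bw)$ and $(\bw,\bar v)$ with the constants $\ell_1$ and $\ell_2$. Composing their truncations by cones, we get a submapping of $G_2\circ G_1$ whose value at $\bx$ is $\{\bar v\}$. It is Hausdorff-Lipschitz near $\bx$ with any prescribed constant greater than $\ell_1\ell_2$. No composition-stability assumption is needed.

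\smallskip
\paragraph*{\bf 4.} The second threshold in \eqref{eqTheta} is optimal in the class of all normed spaces, but we have not determined the optimal threshold for each individual non-Euclidean norm. Nor do we know whether the constant of regularity in Theorem~\ref{thmSum} is the best possible when $\Theta_Y(s)<1$.

\end{document}
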